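# Third-Order Variance Reduction for Gaussian Process Log-Determinants, and Its Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian process hyperparameter optimization requires repeated estimates of the log-determinant of a kernel matrix and of its derivative. Wenger et al. showed that a preconditioner reduces the variance of these estimates: if the preconditioned log-residual has Frobenius norm $\gamma$, then $\ell$ random vectors give an error of order $\eta=\gamma/\sqrt\ell$. We determine how far this can be improved when $\eta$ is below a constant and the preconditioner is a low-rank-plus-noise approximation from below, such as pivoted Cholesky. With the kernel diagonal, $O(\ell)$ matrix-vector products give error $O(\eta^2)$. One further pass, which sums the squared kernel entries, gives $O(\eta^3)$. The number of random vectors for error $\varepsilon$ thus falls from order $\varepsilon^{-2}$ to order $\varepsilon^{-2/3}$, and the derivative admits a corresponding improvement. Both rates are optimal for the information they use. Moreover, no adaptive sequence of finite-precision row sums of arbitrary functions of the kernel entries beats the cubic rate, up to factors that are logarithmic at logarithmic precision. Even arbitrary computations on entire rows cannot beat the fourth power. The lower bounds hold for the RBF, half-integer Matérn and rational quadratic kernels, on worst-case high-dimensional data accessed only through these queries.

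## 1 Introduction

Iterative methods make exact Gaussian processes (GPs) practical on large datasets by reducing inference to products with the kernel matrix [2, 3]. The log-determinant in the marginal likelihood is then estimated stochastically, and the resulting noise slows down the optimizer. Wenger, Pleiss, Hennig, Cunningham and Gardner [1] observed that the preconditioner, which is already available for the linear solves, also acts as a control variate. Only the residual has to be estimated, so the error is proportional to its size.

Is this proportionality necessary? Lower bounds for trace estimation [4, 5] seem to suggest so. However, they rely on matrices whose trace is hard to learn, and the trace of a stationary kernel matrix is known in advance. They also allow only linear queries. A kernel matrix is usually applied by recomputing its entries, and libraries such as KeOps [6] can sum any function of these entries at a similar cost. We show that both observations improve the rate, and we identify where the improvement ends.

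**Contribution** Let $\gamma$ bound the Frobenius norm of the preconditioned log-residual, and assume that $\eta=\gamma/\sqrt\ell$ is below a constant.

- We construct estimators of the log-determinant with errors $O(\eta^2)$ and $O(\eta^3)$ from $O(\ell)$ products in total, including all iterations (Theorem 1).
- We extend them to the backward pass, without differentiating the preconditioner (Theorem 2).
- We prove that both forward rates are optimal up to constants for the information used, on actual kernel matrices (Theorem 3).
- We prove that no other entrywise reduction improves on the third power, and no row-wise computation on the fourth, up to factors depending on the precision (Theorem 4).

The lower bounds concern algorithms that see the data only through queries, and the hard datasets are high-dimensional. Table 1 summarizes the results.

*Table 1: Absolute error of the log-determinant at constant success probability, with a budget of order $\ell$ and $\eta=\gamma/\sqrt\ell$ small. Here $b=B+\log_2(2\ell)$, where $B$ is the precision in bits. The upper bounds in the last two rows need logarithmic $B$ (Proposition 1).*

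| Access to the kernel matrix | Upper bound | Lower bound |
|---|---|---|
| Preconditioned stochastic Lanczos quadrature [1] | $\eta$ | |
| Products and $\operatorname{tr}K$ | $\eta^2$ | $\eta^2$ |
| Products, $\operatorname{tr}K$ and $\Vert K\Vert_F$ | $\eta^3$ | $\eta^3$ |
| Arbitrary entrywise sweeps | $\eta^3$ | $\eta^3b^{-3/2}$ |
| Arbitrary row sweeps | $\eta^3$ | $\eta^4b^{-2}$ |

## 2 Background

**Gaussian Processes** For inputs $x_1,\dots,x_n$ and a kernel $k$, let $K_0=[k(x_i,x_j)]$ and $K=K_0+\sigma^2I$. We write $K'=\partial K/\partial\theta$ for the derivative in a hyperparameter $\theta$. Apart from the solve $K^{-1}y$, the log-marginal likelihood and its derivative require
$$\log\det K\qquad\text{and}\qquad \operatorname{tr}(K^{-1}K').$$

**Stochastic Trace Estimation** For independent Rademacher vectors $z_i$, Hutchinson's estimator of $\operatorname{tr}A$ is $\tau_\ell(A)=\ell^{-1}\sum_{i\le\ell}z_i^\top Az_i$. Its standard deviation is at most $\sqrt{2/\ell}\,\|A\|_F$.

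**Preconditioning** Throughout, a preconditioner is a matrix
$$P=\sigma^2I+LL^\top\preceq K,\qquad \operatorname{rank}L\le\ell .$$
This covers pivoted Cholesky, Nyström approximations and $L=0$. Define
$$E=P^{-1/2}(K-P)P^{-1/2},\qquad \Delta=\log(I+E),\qquad D=P^{-1/2}K'P^{-1/2}.$$
The estimator of [1] is $\log\det P+\tau_\ell(\Delta)$, evaluated by Lanczos quadrature. Its stochastic error is $O(\|\Delta\|_F/\sqrt\ell)$. This is the rate in the published version of [1]. The preprint states a faster rate for rapidly decaying residuals, but its Lemma S6 would require an average of $\ell$ i.i.d. terms to converge faster than $\ell^{-1/2}$.

Our upper bounds depend only on the tail norm $\|A\|_{>\ell}=(\sum_{i>\ell}s_i(A)^2)^{1/2}\le\|A\|_F$, where $s_1\ge s_2\ge\dots$ are the singular values.

**Kernel Sweeps** Let $h_{ij}$ be the pairwise data from which $K_{ij}$ and $K'_{ij}$ are evaluated. For radial kernels, $h_{ij}=\|x_i-x_j\|^2$.

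- An *entrywise sweep* with $B$ bits chooses arbitrary functions $F_{ij}$ with values in $[-1,1]$. It returns all $n$ sums $\sum_jF_{ij}(h_{ij})$, each up to an arbitrary error of at most $2^{-B}$.
- A *row sweep* with $B$ bits returns, for every $i$, an arbitrary $B$-bit function of the row $(h_{i1},\dots,h_{in})$.

After scaling, one entrywise sweep gives a product with $K$ or $K'$, a product with the kernel matrix at another lengthscale, a pivot column, the diagonal, $\|K\|_F^2$, or $\langle K,K'\rangle=\operatorname{tr}(KK')$. A row sweep with $B+O(\log n)$ bits can simulate it. Some limit on precision is necessary, since otherwise the digits of one sum could encode a whole row. Algorithms may be randomized and adaptive, and computation between queries is exact and free.

We write $c,C$ for positive constants that may change from line to line. They are absolute unless stated otherwise.

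## 3 Higher-Order Variance Reduction via Preconditioning

Our strategy is to make the residual small in spectral norm, expand the logarithm, and compute the first two terms exactly. Only terms of order three and higher are then estimated.

### 3.1 Exact Moments of the Residual

Let $Q$ have orthonormal columns, and set
$$\Pi=I-QQ^\top,\qquad Y=EQ,\qquad \Gamma=(I+Q^\top Y)^{-1},\qquad V=(I-Q\Gamma Y^\top)\Pi,$$
$$S=\Pi(E-Y\Gamma Y^\top)\Pi,\qquad W=P^{-1/2}V,\qquad \tilde D=W^\top K'W. \tag{1}$$
Block elimination gives
$$\log\det K=\log\det P-\log\det\Gamma+\operatorname{tr}\log(I+S), \tag{2}$$
$$K^{-1}=P^{-1/2}Q\Gamma Q^\top P^{-1/2}+W(I+S)^{-1}W^\top. \tag{3}$$
The matrix $\sigma W$ differs from the identity by a low-rank matrix. The first two moments of $S$ therefore reduce to those of $K$.

**Lemma 1** (Exact Moments)
*Let $Q$ have $O(\ell)$ columns. Then $O(\ell)$ products with $K$ determine $\operatorname{tr}S$ given $\operatorname{tr}K$, and $\operatorname{tr}S^2$ given also $\|K\|_F^2$. Likewise, $O(\ell)$ products with $K$ and $K'$ determine $\operatorname{tr}\tilde D$ given $\operatorname{tr}K'$, and $\operatorname{tr}(\tilde DS)$ given also $\langle K,K'\rangle$.*

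### 3.2 Log-Marginal Likelihood

Choosing $Q$ by a randomized range finder gives $\|S\|_2=O(\eta)$ and $\|S\|_F=O(\gamma)$. Each exact moment then gains a factor $\eta$.

**Theorem 1** (Error Bound of Order $p$ for the Log-Determinant)
*Let $p\in\{2,3\}$, $\delta\in(0,\frac12]$ and $\ell\ge8\log(10/\delta)$. Assume $\|\Delta\|_{>\ell}\le\gamma$ and $\eta=\gamma/\sqrt\ell\le1/100$. Algorithm 1 uses $O(\ell)$ products with $K$, the value $\operatorname{tr}K$ and, if $p=3$, the value $\|K\|_F^2$. With probability at least $1-\delta$, its output $\tau$ satisfies*
$$|\tau-\log\det K|\le C\sqrt{\log(1/\delta)}\;\eta^p .$$

For fixed $\delta$ and $\varepsilon\le1$, it thus suffices to take $\ell$ of order $1+\operatorname{rank}L+\gamma^2\varepsilon^{-2/3}$, compared with $\gamma^2\varepsilon^{-2}$ random vectors in [1]. The data-fit term is cheap as well. Truncating the Neumann series in (3) after $\ell$ terms gives $K^{-1}y$ with error at most $8\sigma^{-2}(18\eta)^\ell\|y\|_2$.

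### 3.3 Derivative of the Log-Marginal Likelihood

By (3), whenever $\|S\|_2<1$,
$$\operatorname{tr}(K^{-1}K')=\operatorname{tr}(\Gamma Q^\top DQ)+\sum_{j\ge0}(-1)^j\operatorname{tr}(\tilde DS^j). \tag{4}$$
We compute the first $p-1$ terms of the series exactly and deflate $\tilde D$ in the next $s$ terms. The derivative of $P$ does not appear.

**Theorem 2** (Error Bound of Order $p$ for the Derivative)
*In the setting of Theorem 1, let $\|D\|_{>\ell}\le\gamma'$ and let $s\ge1$ be an integer. Algorithm 2 uses $O(s\ell)$ products with $K$ and $K'$, the value $\operatorname{tr}K'$ and, if $p=3$, the value $\langle K,K'\rangle$. With probability at least $1-\delta$, its output $\tau'$ satisfies*
$$|\tau'-\operatorname{tr}(K^{-1}K')|\le C\sqrt{\log(1/\delta)}\;\eta^{p-1}\,\frac{\gamma'+(36\eta)^s\|D\|_F}{\sqrt\ell}.$$

The second summand is at most $\gamma'$ once $s\ge\log(\|D\|_F/\gamma')/\log(1/(36\eta))$. If moreover $\gamma'=O(\gamma)$, the error is $O(\eta^p)$. Both estimators tolerate inexact sweeps.

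**Proposition 1** (Finite Precision)
*Let $\kappa\ge2$, and assume the bound $\|K\|_2\le\kappa\sigma^2$ is known. For the derivative, assume the bound $\|K'\|_2\le\kappa\sigma^2\gamma'$ is also known. Then Theorems 1 and 2 remain true when all queries are entrywise sweeps with $B\ge C\log(n\kappa/\eta)$ bits.*

### 3.4 Lower Bounds

We call a kernel $k(x,x')=o^2-u(\|x-x'\|^2)$ *regular* if it is positive definite in every dimension and, near zero, $u(h)$ is a nonzero convergent power series in $\sqrt h$ with $u(0)=0$. The RBF, rational quadratic and half-integer Matérn kernels are regular. The lengthscale derivative is the derivative of $k(x/\theta,x'/\theta)$ at $\theta=1$.

A *$\gamma$-instance* consists of $n$ points in a Euclidean space and a preconditioner with $\operatorname{rank}L\le2$ and $\|\Delta\|_F\le\gamma$. The algorithm is given $k$, $\sigma$, $n$, $\gamma$ and $P$, but not the points. It may spend queries on a better preconditioner.

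**Theorem 3** (Lower Bound for Exact Products)
*For every regular kernel and $\sigma>0$ there is $c>0$ such that the following holds for $m\ge1$, $0<\gamma\le c\sqrt m$ and $n\ge m/c$. Suppose an algorithm makes $m$ exact products with $K$ and knows $\operatorname{tr}K$ (case $p=2$), or knows $\operatorname{tr}K$ and $\|K\|_F$ (case $p=3$). If it estimates $\log\det K$ to error $\varepsilon$ with probability at least $2/3$ on every $\gamma$-instance, then*
$$\varepsilon\ge c\,(\gamma/\sqrt m)^p .$$

A single nonlinear sweep therefore raises the optimal exponent from two to three. One might expect further sweeps, chosen adaptively and with other nonlinearities, to raise it again. Our main lower bound rules this out.

**Theorem 4** (Lower Bound for Arbitrary Sweeps)
*For every regular kernel and $\sigma>0$ there is $c>0$ such that the following holds for integers $m,B\ge1$, $b=B+\log_2(2m)$, $0<\gamma\le c\sqrt m$ and $n\ge mb/c$. Suppose an algorithm makes $m$ entrywise sweeps (case $p=3$) or $m$ row sweeps (case $p=4$) with $B$ bits. If it estimates $\log\det K$ to error $\varepsilon$ with probability at least $2/3$ on every $\gamma$-instance and for all admissible rounding errors, then*
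$$\varepsilon\ge c\,\big(\gamma/\sqrt{mb}\big)^p .$$
*The same bound holds for the lengthscale derivative $\operatorname{tr}(K^{-1}K')$, even under the additional promise $\|D\|_{>2}\le\gamma$.*

The proof splits the pairwise distances between two players, who can simulate a sweep with little communication. The first two moments of the residual are sums of one term per player. The third moment is a sum over triangles, and it contains an inner product between the two players' inputs. For row sweeps, four-cycles take the place of triangles.

### 3.5 Algorithms

We assume $n\ge8\ell$, since otherwise $n$ products reveal $K$. Both algorithms first draw a standard Gaussian $\Omega\in\mathbb R^{n\times8\ell}$, take $Q$ to be an orthonormal basis of the range of $E\Omega$, and form the low-rank factors in (1). Let
$$\ell_j=\lceil\ell/j^2\rceil,\qquad J=s+2+\lceil\log_2\ell\rceil,$$
with $s=1$ in Algorithm 1. All estimators $\tau_{\ell_j}$ use initial segments of the same sequence $z_1,\dots,z_\ell$.

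**Algorithm 1: Log-Determinant**

1. For $1\le j<p$, compute $\mu_j=\operatorname{tr}S^j$ by Lemma 1.
2. For $p\le j\le J$, set $\mu_j=\tau_{\ell_j}(S^j)$.
3. Return $\log\det P-\log\det\Gamma+\sum_{j=1}^J(-1)^{j+1}\mu_j/j$.

**Algorithm 2: Derivative**

1. Draw a standard Gaussian $\tilde\Omega\in\mathbb R^{n\times4\ell}$. Let $\tilde Q$ be an orthonormal basis of the range of $\tilde D\tilde\Omega$, and let $\tilde\Pi=I-\tilde Q\tilde Q^\top$.
2. For $0\le j<p-1$, compute $\mu_j=\operatorname{tr}(\tilde DS^j)$ by Lemma 1.
3. For $p-1\le j<p-1+s$, set $\mu_j=\operatorname{tr}(\tilde Q^\top\tilde DS^j\tilde Q)+\tau_{\ell_j}(\tilde\Pi\tilde DS^j)$.
4. For $p-1+s\le j\le J$, set $\mu_j=\tau_{\ell_j}(\tilde DS^j)$.
5. Return $\operatorname{tr}(\Gamma Q^\top DQ)+\sum_{j=0}^J(-1)^j\mu_j$.

**Computational Complexity** A product with $S$ or $\tilde D$ costs one product with $K$ or $K'$. The vectors $S^jz_i$ with $i\le\ell_j$ take $\sum_j\ell_j\le2\ell+J$ products. Algorithm 2 also needs $O(s\ell)$ products for the matrices $S^j\tilde Q$, and $O(\ell)$ products with $K'$. For dense kernel matrices the running times are $O(n^2\ell)$ and $O(n^2s\ell)$. For the RBF kernel, the entrywise square of $K_0$ is again an RBF kernel matrix, with the lengthscale divided by $\sqrt2$. The extra sweep is then an ordinary kernel product with the all-ones vector.

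### 3.6 Related Work

Our starting point is the decomposition used by Gardner et al. [2] and analyzed by Wenger et al. [1]. Deflation for trace estimation was analyzed by Meyer et al. [4], and our range finder is that of [8]. Cortinovis and Toni [9] study how to divide a budget between a Nyström preconditioner and random vectors. These guarantees are at best of first order in the residual.

Using exact low-order traces is an old idea. Bai and Golub [10] bound determinants through the trace and Frobenius norm, and Barry and Pace [11] combine a stochastic Taylor series with exact leading traces for sparse matrices. Sao [12] studies what a few trace powers reveal about the log-determinant, and Artemev et al. [13] use the residual trace to bound the GP marginal likelihood. Assigning fewer samples to higher powers is a multilevel method in the sense of Hallman and Troester [14]. Our estimators combine these ingredients. To our knowledge, the resulting rates and their optimality are new.

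The trace lower bounds in [4, 5, 15] and the spectral sum lower bounds in [16] apply to linear queries and general matrices. Theorem 3 uses the hidden random matrix method [5, 17]. Reductions from the Gap-Hamming problem to trace estimation appear in [4, 15], but a single entrywise sweep computes the trace of their instances. Our Lemma S4 is a version of the Gap-Hamming bound of Chakrabarti and Regev [18], with a proof in the spirit of [19, 20]. Musco et al. [21] previously used triangles to prove conditional running time barriers for spectral sums.

## 4 Example: Polynomial Spectral Decay

Matérn kernels lead to polynomially decaying eigenvalues. If $\lambda_i(K_0)\le\Lambda i^{-\alpha}$, then the optimal rank-$m$ preconditioner and $m$ random vectors give the bound $O(\Lambda\sigma^{-2}m^{-\alpha})$ for the estimator of [1]. The best possible exponent is twice or three times as large.

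**Corollary 1** (Optimal Rates under Polynomial Decay)
*Fix $\alpha\ge1$ and a regular kernel up to its output scale. Consider all output scales and datasets, of any size and dimension, with $\lambda_i(K_0)\le\Lambda i^{-\alpha}$ for all $i$. For $m\ge C(1+(\Lambda/\sigma^2)^{1/\alpha})$, the smallest worst-case error for $\log\det K$ that is achievable with probability $2/3$ from $m$ exact products is*
$$\Theta\Big(\big(\Lambda\sigma^{-2}m^{-\alpha}\big)^p\Big).$$
*Here $p=2$ if $\operatorname{tr}K$ is given, and $p=3$ if $\|K\|_F$ is also given. The constants depend only on $\alpha$ and $k/o^2$.*

## 5 Conclusion

Once the preconditioned residual is small, the error of stochastic log-determinant estimation can be cubed at the same order of cost. Among methods built from entrywise kernel reductions, this is optimal up to factors depending on the precision.

Our results say nothing about the regime $\eta\gg1$. We have not optimized constants or run experiments. The lower bounds do not constrain methods that work with the input coordinates, such as hierarchical solvers in low dimension. For row sweeps, we have shown only that the optimal exponent lies between three and four.

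## References

[1] J. Wenger, G. Pleiss, P. Hennig, J. P. Cunningham, J. R. Gardner. Reducing the variance of Gaussian process hyperparameter optimization with preconditioning. arXiv:2107.00243, 2021. Published as: Preconditioning for scalable Gaussian process hyperparameter optimization. *ICML*, 2022.

[2] J. R. Gardner, G. Pleiss, D. Bindel, K. Q. Weinberger, A. G. Wilson. GPyTorch: Blackbox matrix-matrix Gaussian process inference with GPU acceleration. *NeurIPS*, 2018.

[3] S. Ubaru, J. Chen, Y. Saad. Fast estimation of tr(f(A)) via stochastic Lanczos quadrature. *SIAM J. Matrix Anal. Appl.*, 2017.

[4] R. A. Meyer, C. Musco, C. Musco, D. P. Woodruff. Hutch++: Optimal stochastic trace estimation. *SOSA*, 2021.

[5] S. Jiang, H. Pham, D. P. Woodruff, Q. Zhang. Optimal sketching for trace estimation. *NeurIPS*, 2021.

[6] B. Charlier, J. Feydy, J. A. Glaunès, F.-D. Collin, G. Durif. Kernel operations on the GPU, with autodiff, without memory overflows. *JMLR*, 2021.

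[7] M. Rudelson, R. Vershynin. Hanson-Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.*, 2013.

[8] N. Halko, P.-G. Martinsson, J. A. Tropp. Finding structure with randomness. *SIAM Review*, 2011.

[9] A. Cortinovis, D. Toni. Detecting when one probe vector is enough for preconditioned log-determinant approximation. arXiv:2601.05778, 2026.

[10] Z. Bai, G. H. Golub. Bounds for the trace of the inverse and the determinant of symmetric positive definite matrices. *Ann. Numer. Math.*, 1997.

[11] R. P. Barry, R. K. Pace. Monte Carlo estimates of the log determinant of large sparse matrices. *Linear Algebra Appl.*, 1999.

[12] P. Sao. What trace powers reveal about log-determinants: Closed-form estimators, certificates, and failure modes. arXiv:2601.12612, 2026.

[13] A. Artemev, D. R. Burt, M. van der Wilk. Tighter bounds on the log marginal likelihood of Gaussian process regression using conjugate gradients. *ICML*, 2021.

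[14] E. Hallman, D. Troester. A multilevel approach to stochastic trace estimation. *Linear Algebra Appl.*, 2022.

[15] D. P. Woodruff, F. Zhang, Q. Zhang. Optimal query complexities for dynamic trace estimation. *NeurIPS*, 2022.

[16] M. Dereziński, E. N. Epperly, R. A. Meyer. The matrix-vector complexity of Ax = b. arXiv:2602.04842, 2026.

[17] M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.

[18] A. Chakrabarti, O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. *SIAM J. Comput.*, 2012.

[19] T. Vidick. A concentration inequality for the overlap of a vector on a large set, with application to the communication complexity of the Gap-Hamming-Distance problem. *Chicago J. Theoret. Comput. Sci.*, 2012.

[20] A. A. Sherstov. The communication complexity of Gap Hamming Distance. *Theory of Computing*, 2012.

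[21] C. Musco, P. Netrapalli, A. Sidford, S. Ubaru, D. P. Woodruff. Spectrum approximation beyond fast matrix multiplication: Algorithms and hardness. *ITCS*, 2018.

[22] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[23] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

---

# Supplementary Material

## S1 Mathematical Background

We use four standard facts.

**(F1) Hanson-Wright inequality [7].** Let $z$ have independent centered entries bounded by $2$. With probability at least $1-2e^{-t}$,
$$|z^\top Az-\mathbb Ez^\top Az|\le C(\|A\|_F\sqrt t+\|A\|_2t).$$
Applied to a block diagonal matrix, this gives $|\tau_\ell(A)-\operatorname{tr}A|\le C\|A\|_F(\sqrt{t/\ell}+t/\ell)$ with the same probability.

**(F2) Gaussian matrices [8, 23].** A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. A standard Gaussian $G\in\mathbb R^{k\times k'}$ satisfies $\mathbb E\|AG\|_2\le\|A\|_F+\sqrt{k'}\|A\|_2$. If $k\le k'$, then $\mathbb Es_k(G)\ge\sqrt{k'}-\sqrt k$.

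**(F3) Sign matrices [23].** An $r\times r$ matrix of independent uniform signs has spectral norm at most $C\sqrt r$ with probability at least $1-2e^{-r}$.

**(F4) Poincaré inequalities [22, Chapter 3].** For $f\in C^1$ we have $\operatorname{Var}f(z)\le4\,\mathbb E\|\nabla f(z)\|_2^2$ if $z$ is standard Gaussian, or if $z$ is Rademacher and $f$ is convex.

The next lemma is the range finder bound of [8], in a form that allows perturbations.

**Lemma S1** (Range Finder)
*Let $A\in\mathbb R^{n\times n}$ be symmetric, $k<n$, and let $\Omega\in\mathbb R^{n\times4k}$ be standard Gaussian. With probability at least $1-4e^{-k/8}$, we have $\|\Omega\|_F\le3\sqrt{nk}$ and there is a matrix $\Psi$ with $\|\Psi\|_2\le2/\sqrt k$ such that*
$$\|A-A\Omega\Psi\|_2\le7s_{k+1}(A)+2\|A\|_{>k}/\sqrt k,\qquad\|A-A\Omega\Psi\|_F\le7\|A\|_{>k}.$$

*Proof.* Let $U\in\mathbb R^{n\times k}$ contain the dominant eigenvectors and let $A_2=A(I-UU^\top)$. By (F2), the bound on $\|\Omega\|_F$ and the three bounds
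$$s_k(U^\top\Omega)\ge\sqrt k/2,\qquad\|A_2\Omega\|_2\le\|A_2\|_F+3\sqrt k\|A_2\|_2,\qquad\|A_2\Omega\|_F\le3\sqrt k\|A_2\|_F$$
each fail with probability at most $e^{-k/8}$. Take $\Psi=(U^\top\Omega)^\dagger U^\top$. Then $A-A\Omega\Psi=A_2-A_2\Omega\Psi$, and the claims follow. ∎

## S2 Proofs of the Upper Bounds

### S2.1 Exact Moments

In the decomposition $\operatorname{range}Q\oplus\operatorname{range}\Pi$, the leading block of $I+E$ is $\Gamma^{-1}$. Its Schur complement is $I+S$, restricted to $\operatorname{range}\Pi$. The block formulas for the determinant and the inverse give (2) and (3). Since $\Pi(I+E)Q=\Pi Y$, expanding the product gives
$$W^\top KW=V^\top(I+E)V=\Pi+S. \tag{S1}$$
The matrix inversion lemma gives $E-Y\Gamma Y^\top=E^{1/2}(I+E^{1/2}QQ^\top E^{1/2})^{-1}E^{1/2}$. Hence
$$0\preceq S\preceq\Pi E\Pi,\qquad\|V\|_2\le1+\|\Pi E\|_2. \tag{S2}$$

*Proof of Lemma 1.* Once $Y$ is computed, $\sigma P^{-1/2}$ and $V$ are explicit perturbations of $I$ of rank $O(\ell)$. Multiplying out gives $R:=WW^\top=\sigma^{-2}(I+U_1U_2^\top)$, where $U_1,U_2$ are known and have $O(\ell)$ columns. By (S1), $\Pi S=S$ and $\Pi\tilde D=\tilde D$,
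$$\operatorname{tr}S=\operatorname{tr}(KR)-\operatorname{tr}\Pi,\qquad\operatorname{tr}S^2=\operatorname{tr}(KRKR)-2\operatorname{tr}S-\operatorname{tr}\Pi,$$
$$\operatorname{tr}\tilde D=\operatorname{tr}(K'R),\qquad\operatorname{tr}(\tilde DS)=\operatorname{tr}(KRK'R)-\operatorname{tr}\tilde D.$$
For $A\in\{K,K'\}$ we have $\sigma^2\operatorname{tr}(AR)=\operatorname{tr}A+\operatorname{tr}(U_2^\top AU_1)$ and
$$\sigma^4\operatorname{tr}(KRAR)=\langle K,A\rangle+\langle AU_2,KU_1\rangle+\langle KU_2,AU_1\rangle+\operatorname{tr}(U_2^\top KU_1\,U_2^\top AU_1).$$
Besides the given scalars, these formulas need only products with the columns of $U_1$ and $U_2$. ∎

### S2.2 Approximation of the Log-Determinant

*Proof of Theorem 1.* Let $t=\log(10/\delta)$, so that $1\le t\le\ell/8$. The tail assumption gives $s_{2\ell}(\Delta)\le\eta\le1$. For $i\ge2\ell$ it follows that $s_i(E)=e^{s_i(\Delta)}-1\le2s_i(\Delta)$. Thus $s_{2\ell+1}(E)\le2\eta$ and $\|E\|_{>2\ell}\le2\gamma$.

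Apply Lemma S1 with $k=2\ell$ and use $\Pi E\Omega=0$. Except with probability $4e^{-t}$, we obtain $\|\Pi E\|_2\le17\eta$ and $\|\Pi E\|_F\le14\gamma$. By (S2), leaving room for rounding errors,
$$\|S\|_2\le18\eta\le\tfrac14,\qquad\|S\|_F\le15\gamma,\qquad\|V\|_2\le2. \tag{S3}$$

Let $A_1,A_2,\dots$ be matrices independent of the vectors $z_i$. Apply (F1) to $A_j$ with parameter $t+j$. Since $(t+j)/\ell_j\le2j^3t/\ell$ and $t\le\ell$, a union bound shows that, except with probability $2e^{-t}$,
$$|\tau_{\ell_j}(A_j)-\operatorname{tr}A_j|\le Cj^3\|A_j\|_F\sqrt{t/\ell}\qquad\text{for all }j\ge1. \tag{S4}$$
Take $A_j=S^j$, so that $\|A_j\|_F\le15\gamma(18\eta)^{j-1}$. The total sampling error is at most
$$C\sqrt t\,\eta\sum_{j\ge p}j^3(18\eta)^{j-1}\le C\sqrt t\,\eta^p.$$
Truncating the Taylor series of $\operatorname{tr}\log(I+S)$ in (2) costs at most
$$\sum_{j>J}\operatorname{tr}S^j\le2\|S\|_F^2\|S\|_2^{J-1}\le C\ell\eta^3\,2^{-(J-2)}\le C\eta^3.$$
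The products were counted in Section 3.5 and Lemma 1. ∎

### S2.3 Approximation of the Derivative

*Proof of Theorem 2.* Assume (S3). Since $\tilde D=V^\top DV$, we have $s_i(\tilde D)\le4s_i(D)$ for all $i$. Lemma S1 with $k=\ell$ gives $\|\tilde\Pi\tilde D\|_F\le28\gamma'$, except with probability $4e^{-t}$.

We have $\operatorname{tr}(\tilde DS^j)=\operatorname{tr}(\tilde Q^\top\tilde DS^j\tilde Q)+\operatorname{tr}(\tilde\Pi\tilde DS^j)$. Apply (S4) to the matrices sampled in steps 3 and 4. The total sampling error is at most
$$C\sqrt{t/\ell}\,\Big(\gamma'\sum_{j\ge p-1}j^3(18\eta)^j+\|D\|_F\sum_{j\ge p-1+s}j^3(18\eta)^j\Big).$$
The first sum is $O(\eta^{p-1})$. The second is $O(\eta^{p-1}s^3(18\eta)^s)$, which is $O(\eta^{p-1}(36\eta)^s)$. Truncating (4) costs at most
$$2\|\tilde D\|_F\|S\|_F\|S\|_2^J\le C\|D\|_F\,\eta^3(18\eta)^s/\sqrt\ell .$$
The total failure probability is at most $10e^{-t}=\delta$. ∎

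### S2.4 Finite Precision

*Proof of Proposition 1.* Rescale $K$ and $K'$ so that $\sigma=\gamma'=1$. Call an error *negligible* if it is at most $(n\kappa)^C2^{-B}$.

The functions $F_{ij}=K_{ij}v_j/(\kappa\|v\|_2)$, clipped to $[-1,1]$, give $Kv$ with error at most $\kappa\sqrt n\,2^{-B}\|v\|_2$. Products with $K'$ are obtained in the same way. The four scalars in Lemma 1 are obtained with negligible error after scaling by $\kappa$ or $\kappa^2$.

On the event of Lemma S1, the computed sketch is $E\Omega+\Xi$ with $\Xi$ negligible. For the basis $Q$ of this computed sketch,
$$\Pi E=\Pi(E-E\Omega\Psi)-\Pi\Xi\Psi .$$
Define the matrices in (1) exactly from this $Q$. The identities (2) to (4) hold for every orthonormal $Q$, and (S3) holds once $B\ge C\log(n\kappa/\eta)$.

The computed $Y$ has negligible error. After symmetrizing the computed $Q^\top Y$, so do $\Gamma$ and $\log\det\Gamma$, because $\Gamma^{-1}\succeq I$. Consider the factors $U_1,U_2$, the moments in Lemma 1, the term $\operatorname{tr}(\Gamma Q^\top DQ)$, and a product of $S$ or $\tilde D$ with a unit vector. Each arises from a fixed number of traces, sums and products of matrices of norm at most $(n\kappa)^C$, so each has negligible error. The argument used for $Q$ now gives $\|\tilde\Pi\tilde D\|_F\le29\gamma'$.

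Finally, let $\xi\le1/4$ bound the error of a product of $S$ with a unit vector. By induction, the computed $S^jz$ has norm at most $2^{-j}\|z\|_2$ and error at most $j2^{1-j}\xi\|z\|_2$. These errors are summable in $j$. Both outputs thus change by a negligible amount, which is below $\eta^3/\sqrt\ell$ for the stated $B$. ∎

## S3 Proofs of the Lower Bounds

In this section, constants may depend on the kernel shape $k/o^2$.

### S3.1 Hiding a Matrix in a Dataset

Call a symmetric $Z\in\mathbb R^{q\times q}$ with constant diagonal *admissible* if $\|Z\|_2\le1$ and $\sum_{i,j}Z_{ij}^4\le1$. Write
$$\bar Z=Z\otimes\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.$$
The parameters $n,q,\nu$ and the diagonal value $Z_{11}$ will be fixed. We write "const" for quantities that do not otherwise depend on $Z$.

**Lemma S2** (Embedding)
*For every regular kernel there are $a,\nu_0\in(0,\frac14]$, depending only on $k/o^2$, with the following property. Let $0<\nu\le\nu_0\min(1,o^2/\sigma^2)$ and $n\ge2q$. For every admissible $Z$ there are $n$ points such that:*

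1. *For $i\ne j$ with $i,j\le2q$, the squared distance $h_{ij}$ is a fixed function of $\bar Z_{ij}\in[-1,1]$. All other distances are constant, and $K=\mathrm{const}+a\nu\sigma^2(\bar Z\oplus0)$.*
2. *A constant preconditioner with $\operatorname{rank}L\le2$ satisfies $\|\Delta\|_F\le3\nu\sqrt q$. If $n=2q$, then $\lambda_2(K_0)\le2\nu\sigma^2$.*
3. *$\log\det K=\mathrm{const}+\operatorname{tr}\log(I+\zeta Z)$ for a constant $\zeta\in[a\nu,2a\nu]$. Moreover, $\|K\|_F$ is a function of $\operatorname{tr}Z^2$.*
4. *If all entries of $Z$ equal $\pm Z_{11}$, with $Z_{11}\neq0$, the lengthscale derivative satisfies $\|D\|_{>2}\le C\nu\sqrt q$ and $\operatorname{tr}(K^{-1}K')=\mathrm{const}+\omega\operatorname{tr}(I+\zeta Z)^{-1}$ for a constant $\omega\ge c$.*

*Proof.* Since $u\ge0$, its leading term is $a_0o^2h^\beta$ with $a_0,\beta>0$. Let $v(h)=hu'(h)$. Differentiating the series shows that, as $h\to0$,
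$$u'(h)\sim a_0o^2\beta h^{\beta-1},\qquad u''(h)=O(o^2h^{\beta-2}),\qquad v(h)/u(h)\to\beta,\qquad v'(h)/u'(h)\to\beta .$$
In particular, $u$ is invertible near zero. For small $\nu_0$, choose $h$ with $u(h)=\nu\sigma^2$ and define
$$\chi(y)=h^{-1}u^{-1}\big(u(h)(1-y)\big),\qquad|y|\le\tfrac12.$$
Then $\chi(0)=1$, and $\chi$ is bounded above and below by positive constants. The derivatives
$$\chi'=-\frac{u(h)}{hu'(h\chi)},\qquad\chi''=-\frac{u(h)^2u''(h\chi)}{hu'(h\chi)^3}$$
are therefore bounded by a constant $C_1\ge1$ that does not depend on $h$. Set $a=1/(4C_1)$.

*Construction and part 1.* Let $\Theta\in\mathbb R^{2q\times2q}$ have unit diagonal and off-diagonal entries $1-\chi(a\bar Z_{ij})$. The off-diagonal part of $\bar Z$ has spectral norm at most $3$, and $\sum\bar Z_{ij}^4\le4$. Taylor's theorem gives $\|\Theta-I\|_2\le3C_1a+C_1a^2\le1$. Hence $h\Theta/2$ is the Gram matrix of some points $x_1,\dots,x_{2q}$. They satisfy $\|x_i\|^2=h/2$ and $h_{ij}=h\chi(a\bar Z_{ij})$ for $i\ne j$. Place the remaining points at the origin. The leading $2q\times2q$ block of $K_0$ is
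$$(o^2-\nu\sigma^2)\mathbf 1\mathbf 1^\top+\nu\sigma^2\big((1-aZ_{11})I+a\bar Z\big), \tag{S5}$$
and the other blocks are constant multiples of all-ones matrices.

*Part 2.* Let $\mathcal V$ be spanned by the indicator vectors of the two groups of points. Since $\bar Z\mathbf 1=0$, this space is invariant under $K_0$, and the restriction of $K_0$ to it is constant. Let $LL^\top$ be this restriction, extended by zero. Then $P\preceq K$. On $\mathcal V^\perp$ only the second term of (S5) acts. It has rank at most $2q$ and norm at most $2\nu\sigma^2$. Thus $\|\Delta\|_F\le\|E\|_F\le2\nu\sqrt{2q}$. If $n=2q$, then $\dim\mathcal V=1$, which gives the bound on $\lambda_2$.

*Part 3.* The space $\mathcal W=\{(z\otimes(1,-1)^\top)\oplus0:z\in\mathbb R^q\}$ is invariant under $K$, and $K$ is constant on $\mathcal W^\perp$. On $\mathcal W$ it acts as $\bar\sigma^2(I+\zeta Z)$, where
$$\bar\sigma^2=\sigma^2\big(1+\nu(1-aZ_{11})\big),\qquad\zeta=2a\nu\sigma^2/\bar\sigma^2 .$$
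Both claims follow, since $\operatorname{tr}Z$ is constant.

*Part 4.* We have $K'_{ij}=2v(h_{ij})$. Off the diagonal of the leading block, $\bar Z_{ij}$ takes only two values, so this function is affine in $\bar Z_{ij}$. The leading block of $K'$ is therefore $w_0\mathbf 1\mathbf 1^\top+w_1I+w_2\bar Z$, and its other blocks are constant multiples of all-ones matrices. The mean value theorem for $v\circ u^{-1}$ gives
$$w_2=-2a\nu\sigma^2\,v'(\xi)/u'(\xi)\qquad\text{for some }0<\xi\le Ch.$$
Also $|w_0|\le C\nu\sigma^2$, and the zero diagonal gives $w_1=-w_0-w_2Z_{11}$. Restricting $D$ to $\mathcal V^\perp$ shows that $\|D\|_{>2}\le C\nu\sqrt q$.

The matrix $K'$ is constant on $\mathcal W^\perp$ and acts as $w_1I+2w_2Z$ on $\mathcal W$. The identity $\zeta Z(I+\zeta Z)^{-1}=I-(I+\zeta Z)^{-1}$ gives the stated formula, with $\omega=w_1/\bar\sigma^2+2v'(\xi)/u'(\xi)$. For small $\nu_0$ we have $\omega\ge\beta$. ∎

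### S3.2 Higher-Order Terms

The terms beyond order $p$ can have a large sum, but the sum is nearly deterministic.

**Lemma S3** (Concentration of the Remainder)
*Let $f(y)=\sum_jf_jy^j$ be $\log(1+y)$ or $(1+y)^{-1}$. Let $p\le4$, $\zeta\le\frac12$ and $\varphi(x)=\sum_{j>p}f_j(\zeta x)^j$. Let $Z=M/(\rho\sqrt r)$, where $\rho\ge1$ and $M$ is symmetric of order at most $4r$. Suppose the upper triangle of $M$ consists of fixed entries and independent standard Gaussians, or of fixed signs and independent uniform signs. Then there is a number $\mu$ such that, for all $t>0$,*
$$\mathbb P\big(\|Z\|_2\le1\ \text{and}\ |\operatorname{tr}\varphi(Z)-\mu|>t\zeta^{p+1}\big)\le C/t^2 .$$

*Proof.* On $[-1,1]$ we have $|\varphi'|,|\varphi''|\le C_2\zeta^{p+1}$. Put $\psi=\varphi$ in the Gaussian case and $\psi(x)=\varphi(x)+C_2\zeta^{p+1}x^2$ in the sign case. Extend $\psi$ linearly outside $[-1,1]$ to a $C^1$ function.

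In the sign case $\psi$ is convex, so $\operatorname{tr}\psi(Z)$ is convex in the entries of $M$. In that case $\operatorname{tr}Z^2$ is also constant. Hence, in both cases, $\operatorname{tr}\psi(Z)-\operatorname{tr}\varphi(Z)$ is constant on $\{\|Z\|_2\le1\}$. The gradient of $\operatorname{tr}\psi(Z)$ in the random entries has squared norm at most $4\|\psi'(Z)\|_F^2/(\rho^2r)\le C\zeta^{2p+2}$. Now apply (F4) and Chebyshev's inequality. ∎

### S3.3 Exact Products

*Proof of Theorem 3.* Let $r$ be a power of two with $64m\le r<128m$. Let $H$ be the symmetric Sylvester-Hadamard matrix of order $r$, so that $H^2=rI$. For a standard Gaussian $G\in\mathbb R^{r\times r}$, set
$$Z=\frac1{10\sqrt r}\begin{pmatrix}0&G&H\\G^\top&0&H\\H&H&0\end{pmatrix}.$$
By (F2) and Markov's inequality, $Z$ is admissible with probability at least $0.99$. Its first moments are
$$\operatorname{tr}Z=0,\qquad\operatorname{tr}Z^2=\mathrm{const}+\frac{\|G\|_F^2}{50r},\qquad\operatorname{tr}Z^3=\frac{6\operatorname{tr}G}{1000\sqrt r}.$$
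Apply Lemma S2 with $q=3r$. For inadmissible $Z$, we still define $K$ by the affine formula in part 1 and stop the algorithm after $m$ queries.

Fix the algorithm's random seed. Each product with $K$ can be answered from one product with $G$ and one with $G^\top$. After orthogonalizing and padding the queries, we may assume there are $m$ orthonormal queries on each side. Each query reveals an orthogonal projection of $G$ that is determined by the earlier answers. By induction over the queries, conditionally on the transcript,
$$G=\hat G+U_\perp\tilde GV_\perp^\top .$$
Here $U_\perp$ and $V_\perp$ are orthonormal bases of the two unqueried subspaces, $\hat G$ is known and satisfies $U_\perp^\top\hat GV_\perp=0$, and $\tilde G$ is a standard Gaussian matrix of order $r-m$.

For $p=2$, the variable $\|G\|_F^2-\|\hat G\|_F^2$ is chi-squared with $(r-m)^2$ degrees of freedom. Its density is at most $C/(r-m)$. Hence $\operatorname{tr}Z^2$ has conditional density at most $C$.

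For $p=3$, also condition on $\|\tilde G\|_F$. This determines $\operatorname{tr}Z^2$ and $\|K\|_F$, and leaves $\tilde G$ uniform on a sphere. We have
$$\operatorname{tr}G=\operatorname{tr}\hat G+\langle\tilde G,U_\perp^\top V_\perp\rangle,\qquad\|U_\perp^\top V_\perp\|_F^2\ge r-2m\ge r/2 .$$
A coordinate of a uniform unit vector in dimension $(r-m)^2$ has density at most $r-m$. The event $\|\tilde G\|_F\ge(r-m)/2$ has probability at least $0.99$, and on it $\operatorname{tr}Z^3$ has conditional density at most $C$.

In both cases, the conditioning determines the output and all moments of order below $p$. Suppose that $Z$ is admissible, the output has error at most $\varepsilon$, and the remainder in Lemma S3 is within $t\zeta^{p+1}$ of $\mu$. Then $\operatorname{tr}Z^p$ lies in a known interval of length $2p(\varepsilon\zeta^{-p}+t\zeta)$. Take $t$ to be a large constant and average over the seed. This gives
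$$0.99\cdot\tfrac23\le0.02+C(\varepsilon\zeta^{-p}+\zeta).$$
After decreasing $\nu_0$, we conclude that
$$\varepsilon\ge c\nu^p\qquad\text{whenever }\nu\le\nu_0\min(1,o^2/\sigma^2). \tag{S6}$$
Choose $\nu=\gamma/(3\sqrt q)$. This is allowed when $\gamma\le c\sqrt m$, with $c$ depending also on $o/\sigma$, and it makes every admissible $Z$ a $\gamma$-instance. ∎

*Proof of Corollary 1.* For the upper bound, take $P=\sigma^2I$. Then $\|\Delta\|_{>\ell}\le\Lambda\sigma^{-2}\ell^{1/2-\alpha}$, and Theorem 1 applies with $\ell$ a constant fraction of $m$.

For the lower bound, use the preceding construction with $n=2q$, $o^2=\Lambda/n$ and $\nu=\nu_0\Lambda\sigma^{-2}n^{-\alpha}$. The condition in (S6) holds because $\alpha\ge1$ and $n^\alpha\ge\Lambda/\sigma^2$. Moreover, $\lambda_1(K_0)\le\operatorname{tr}K_0=\Lambda$ and $\lambda_2(K_0)\le2\nu\sigma^2\le\Lambda n^{-\alpha}$. The instances thus have the required decay, and (S6) gives the claim. ∎

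### S3.4 A Communication Bound

**Lemma S4** (Mixed Differences on Rectangles)
*There is an absolute constant $c_0>0$ such that the following holds for all large $N$. Let $O\in\mathbb R^{N\times N}$ be a partial isometry of rank at least $N/2$. Let two players hold independent uniform $x,y\in\{\pm1\}^N$ and run a deterministic protocol with at most $c_0N$ bits. Given the transcript, let $(x',y')$ be an independent copy of $(x,y)$. Then the four pairs $(x,y),(x',y),(x,y'),(x',y')$ are each uniformly distributed, they have the same transcript, and*
$$\mathbb P\big(|(x-x')^\top O(y-y')|\ge\sqrt N/8\big)\ge c_0 .$$

*Proof.* The inputs with a given transcript form a rectangle $\mathcal A\times\mathcal B$, on which $(x,y)$ is conditionally uniform. This proves the first two claims. There are at most $2^{c_0N}$ rectangles. With probability at least $\frac12$, the realized rectangle therefore has measure at least $2^{-c_0N-1}$, and so do both of its sides. Fix such a rectangle.

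Let $\Pi_0$ be an orthogonal projection of rank $k=\lceil N/8\rceil$. For independent uniform sign vectors $z,z'$ we have $\mathbb E\|\Pi_0(z-z')\|^2=2k$. By (F1),
$$\mathbb P(\|\Pi_0(z-z')\|^2\le k)\le2e^{-ck}.$$
Conditioning on $z,z'\in\mathcal A$ multiplies this bound by at most $4^{c_0N+1}$. For small $c_0$ and large $N$, the result is at most $\frac12$. The covariance $\Sigma_{\mathcal A}$ of the uniform distribution on $\mathcal A$ thus satisfies $\operatorname{tr}(\Pi_0\Sigma_{\mathcal A})\ge k/4$ for every such $\Pi_0$.

It follows that at most $N/8$ eigenvalues of $\Sigma_{\mathcal A}$ are below $\frac14$. So $\Sigma_{\mathcal A}\succeq\Pi_{\mathcal A}/4$ for a projection $\Pi_{\mathcal A}$ of corank at most $N/8$, and likewise for $\mathcal B$. Put $T=(x-x')^\top O(y-y')$. Then
$$\mathbb E[T^2\mid\mathcal A\times\mathcal B]=4\operatorname{tr}(\Sigma_{\mathcal A}O\Sigma_{\mathcal B}O^\top)\ge\tfrac14\|\Pi_{\mathcal A}O\Pi_{\mathcal B}\|_F^2\ge\tfrac14\Big(\frac N2-\frac N8-\frac N8\Big).$$
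Hence $\mathbb ET^2\ge N/32$. On the other hand, $T$ is a signed sum of four variables distributed as $x^\top Oy$, and $\mathbb E(x^\top Oy)^4\le3\mathbb E\|Oy\|^4\le3N^2$. Thus $\mathbb ET^4\le768N^2$. The Paley-Zygmund inequality bounds $\mathbb P(T^2\ge N/64)$ below by an absolute constant. Decrease $c_0$ if necessary. ∎

### S3.5 Arbitrary Sweeps

*Proof of Theorem 4.* By taking the median of a constant number of runs, we may assume that the algorithm fails with probability at most $c_0/20$ and makes at most $Cm$ sweeps. Let $r$ be a power of two with $C_3mb\le r<2C_3mb$, where $C_3$ is a large constant. Put $N=r^2$ and $q=4r$.

*The instance.* Alice and Bob hold independent uniform sign matrices $A_1,A_2\in\{\pm1\}^{r\times r}$. Let $H$ be the Sylvester-Hadamard matrix of order $r$. Define a symmetric sign matrix $M$ with $4\times4$ blocks of order $r$ as follows.

- Each diagonal block is $H$ with its diagonal replaced by ones.
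- $M_{12}=A_1$.
- $M_{13}=A_2$ if $p=3$, and $M_{34}=A_2$ if $p=4$.
- All other blocks above the diagonal equal $H$.

By (F3), there is an absolute $\rho\ge2$ such that $Z=M/(\rho\sqrt r)$ is admissible with probability at least $1-4e^{-r}\ge1-c_0/20$. Apply Lemma S2 with $\nu=c_1\gamma/\sqrt r$. For a small constant $c_1$, every admissible $Z$ gives a $\gamma$-instance with $\|D\|_{>2}\le\gamma$. The assumption $\gamma\le c\sqrt m$ makes $\nu$ as small as we need. For inadmissible $Z$, part 1 of the lemma still defines numbers $h_{ij}$, and we run the algorithm on them with the same query limit.

*Simulation.* Rows and columns of points at the origin are known to both players. For $p=3$, every other $h_{ij}$ is known to both players, or depends on $A_1$ only, or depends on $A_2$ only. For each of the first $8r$ rows, each player announces the sum over their own entries, rounded to the nearest multiple of $2^{-B}$. Adding these two numbers to the commonly known terms gives a valid answer to an entrywise sweep. This costs $O(r(B+\log r))$ bits.

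For $p=4$, the rows belonging to blocks 1 and 2 depend on $A_1$ only, and those belonging to blocks 3 and 4 depend on $A_2$ only. A row sweep costs $8rB$ bits.

In both cases, the total communication is at most $Cmr(B+\log r)\le Cr^2\log(C_3)/C_3$. This is at most $c_0N$ for large $C_3$. By averaging, fix the random seed so that the event "$Z$ is admissible and the error exceeds $\varepsilon$" has probability at most $c_0/20$.

*The moments.* For a function $F(A_1,A_2)$, define the mixed difference
$$\square F=F(A_1,A_2)-F(A_1',A_2)-F(A_1,A_2')+F(A_1',A_2').$$
It vanishes on functions of only one argument. Expand $\operatorname{tr}M^j$ as a sum over closed walks on the four blocks. For $j<p$, no walk involves both $A_1$ and $A_2$, so $\square\operatorname{tr}Z^j=0$.

For $j=p=3$, the walks involving both are the six traversals of the triangle $123$. They contribute $6\langle A_1,A_2H\rangle$. For $j=p=4$, they are the eight traversals of each of the cycles $1234$ and $1243$. They contribute $8\langle A_1,H(A_2+A_2^\top)H\rangle$. Define
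$$O(A)=\frac{AH}{\sqrt r}\quad(p=3),\qquad O(A)=\frac{H(A+A^\top)H}{2r}\quad(p=4).$$
Both maps are partial isometries of $\mathbb R^{r\times r}$ of rank at least $N/2$. In both cases,
$$|\square\operatorname{tr}Z^p|\ge\frac6{\rho^pr}\,\big|\langle A_1-A_1',\,O(A_2-A_2')\rangle\big|. \tag{S7}$$

*Conclusion.* By parts 3 and 4 of Lemma S2, the target on admissible inputs is
$$F=\mathrm{const}+\omega\operatorname{tr}f(\zeta Z).$$
For the log-determinant, $f(y)=\log(1+y)$ and $\omega=1$. For the derivative, $f(y)=(1+y)^{-1}$ and $\omega\ge c$. In both cases $|f_p|\ge\frac14$.

Draw $(A_1',A_2')$ as in Lemma S4. For each of the four input pairs, consider three bad events: $Z$ is inadmissible; $Z$ is admissible and the error exceeds $\varepsilon$; or the deviation in Lemma S3 occurs. For a large constant $t$, each has probability at most $c_0/20$. The union of these twelve events has probability less than $c_0$.

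There is thus an outcome in which none of them occurs and the inner product in (S7) is at least $r/8$ in absolute value. The four inputs share a transcript, and hence an output. Therefore
$$4\varepsilon\ge|\square F|\ge\omega\Big(\frac{3}{16\rho^p}\,\zeta^p-4t\zeta^{p+1}\Big).$$
If the constant in $\gamma\le c\sqrt m$ is small enough, the right-hand side is at least $c\zeta^p$. Since $\zeta\ge a\nu\ge c\gamma/\sqrt{mb}$, the theorem follows. ∎
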